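\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{When an Additional Routing Path Destroys Stabilizability over a Software Defined Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a networked control system can be harmed by receiving more of its control packets. Each control signal is replicated over several routing paths and applied $d$ sampling periods later if some copy has arrived. On the given paths this fails with probability $p$, independently from packet to packet. We show that one more path, independent of the others but correlated in time, can leave a stabilizable plant with no mean square stabilizing policy, even when the law of that path is known. For plants whose sampled input matrix has full row rank, we give a necessary and sufficient condition for exponential mean square stabilizability under every independent additional path. We also characterize the pairs $(p,d)$ for which no such path shrinks the stabilizable part of this class. They include all $p\le 1/d$, and for large $d$ the transition occurs at $p\sim\ln d/(2d)$. For a scalar plant with pole $A>0$ and exponential delays of total rate $\bar r$, some sampling period and application time withstand every such path if and only if $\bar r>A/2$, whereas any $\bar r>0$ suffices without the path. For general unstable stabilizable plants, the critical rate is located within a factor of two.
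\end{abstract}

\section{Introduction}

In a networked control system (NCS), control signals reach the actuator through a network that may delay or lose them. A software defined network (SDN) lets an application counter this by sending copies of each signal along several routing paths. Tan, Wong and Zhang \cite{sdn} proposed an actuator strategy for this setting: the first copy to arrive is applied at a fixed application time, and the signal is dropped if no copy meets that deadline. Independent random delays are thereby turned into a constant input delay and a Bernoulli dropout process.

Stabilization under Bernoulli dropouts is well understood, both without delay \cite{elia,schenato} and with delay \cite{zhang2015,tan2015,tan2017}, and the gains from redundant transmission are studied in \cite{mesquita,girolamo}. In the criteria of \cite{sdn}, every new path multiplies the dropout rate by a factor of at most one and so can only help. That paper also treats a constant dropout rate ranging over an interval, with a state predictor formed from the true rate. Without delay, a Riccati controller designed for an overestimated rate remains stabilizing \cite[Theorem 2]{learning}. For a different receiver, which weights late packets, a nonmonotone dependence on the delay probability was observed in \cite{su}.

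In this paper, we keep the protocol of \cite{sdn} and add one path. The new path is independent of the existing ones and does not slow them down, but its delays need not be independent over time. Every packet delivered before is still delivered. Does the plant remain stabilizable? To our knowledge this question has not been considered, and the answer is negative. The effect recalls Braess's paradox \cite{braess}, although it involves no congestion. A closer analogue is the finding of Moitra, Perry and Wein \cite{moitra} that seemingly helpful changes to a random graph can shift the threshold for community detection.

We first reduce the problem to a sequence of finite minimax programs. When the sampled input matrix has full row rank, they give an exact condition over all causal policies, linear or not. We bound the resulting threshold in closed form, with bounds that agree on a logarithmic scale for long delays. We then determine when an additional path costs nothing, using the independence polynomial of the graph of packets that are in flight together. Finally, for exponential delays, we show that the classification of sampling periods in \cite{sdn} acquires a second critical service rate, $A/2$, besides $2A$.

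{\em Notation}: $A'$ is the transpose, $\zeta^*$ the conjugate transpose, $\rho(A)$ the spectral radius, and $\|\cdot\|$ the Euclidean norm or the norm it induces. $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by positive semidefiniteness, and $\mathbf 1$ is the all-ones vector. $\mathcal P$ and $E$ denote probability and expectation. We write $f\sim g$ if $f/g\to1$.

\section{Problem Formulation}

The plant $\dot x(t)=Ax(t)+Bu(t)$, $x(t)\in\mathbb R^{n_x}$, is sampled with period $h>0$. At time $kh$ the decision-maker sends $u_k$ over $m$ paths. Their delays are independent across paths and packets, with distribution $F_i$ on path $i$. The application time is $\bar d=dh$, where $d\ge1$ is an integer. Let $\beta_k=1$ if one of these copies arrives within $\bar d$, and $\beta_k=0$ otherwise. Then $\{\beta_k\}$ is i.i.d. with
\begin{equation}
\mathcal P(\beta_k=0)=p=\prod_{i=1}^m\big(1-F_i(\bar d)\big).
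\end{equation}
We assume $0<p<1$ and write
\[
q=1-p,\qquad s=\frac qp,\qquad \epsilon=\frac p{2-p}.
\]

An \emph{additional path} is any binary process $\{\alpha_k\}$ independent of $\{\beta_k\}$, where $\alpha_k=1$ means that its copy of $u_k$ is on time. The sampled system is
\begin{equation}\label{sys}
x_{k+1}=A_hx_k+\gamma_{k-d}B_hu_{k-d},\quad \gamma_k=\max\{\alpha_k,\beta_k\},
\end{equation}
with $A_h=e^{Ah}$, $B_h=\int_0^he^{A\tau}B\,d\tau$ and $u_k=0$ for $k<0$. Throughout, $a=\rho(A_h)$.

A \emph{policy} chooses $u_k$ as an arbitrary function of $x_0$ and $\gamma_0,\dots,\gamma_{k-d-1}$. This includes every feedback of $x_0,\dots,x_k$.

\begin{definition}
A policy \emph{stabilizes} system (\ref{sys}) if there are $C>0$ and $\kappa\in(0,1)$ such that $E\|x_k\|^2\le C\kappa^k\|x_0\|^2$ for all $k$ and $x_0$. The system is \emph{robustly stabilizable} if one policy stabilizes it for every additional path.
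\end{definition}

For a scalar plant with $A>0$, $B\ne0$ and no additional path, the criterion of \cite{tan2015} and \cite[Theorem 2]{sdn} is
\begin{equation}\label{pmax}
p<p_{\max}=\frac1{a^{2d}(a^2-1)+1}.
\end{equation}
Equivalently, $a<a_0$, where $a_0>1$ solves
\begin{equation}\label{a0}
a_0^{2d}(a_0^2-1)=s .
\end{equation}

We address two problems.

{\em Problem I}: Find the condition for stabilizability under every additional path, and decide when it coincides with (\ref{pmax}).

{\em Problem II}: For exponential delays, find the service rates at which a suitable sampling period makes the system robustly stabilizable.

\begin{remark}
A harmful physical path could be switched off. However, (\ref{sys}) also describes a network that is merely sometimes faster than promised. Suppose that, given an exogenous load process, dropouts are independent with probabilities $p_k\le p$. Choosing $\alpha_k=0$ with conditional probability $p_k/p$ reproduces this law, and now there is nothing to switch off.
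\end{remark}

\section{Main Results}

\subsection{Stabilization Conditions}

A \emph{plan} of length $n$ is a sequence $v_0,\dots,v_{n-1}$ in which $v_k$ is a real function of $\gamma_0,\dots,\gamma_{k-d-1}$. Its \emph{residual} is
\[
y=1-\sum_{k=0}^{n-1}\gamma_kv_k .
\]
For a word $w\in\{0,1\}^n$, let $E_w$ be the expectation when $(\alpha_0,\dots,\alpha_{n-1})=w$. We write $E_0$ for the all-zero word. Define
\begin{equation}
J_n=\min_{v}\max_{w\in\{0,1\}^n}E_wy^2 .
\end{equation}
This finite convex program depends only on $n$, $p$ and $d$. The minimum is attained, since the residuals form a finite-dimensional affine space on which $E_0y^2$ is coercive. Also $p^n\le J_n\le p$: we have $y=1$ when all packets are lost, and the plan $(1,0,\dots,0)$ gives the upper bound.

\begin{lemma}\label{lem1}
Let $\{\alpha_k\}$ consist of independent consecutive blocks of lengths $n_1,n_2,\dots$. Suppose that, under the law of block $i$, every plan of length $n_i$ has $Ey^2\ge c_i\ge 0$. Then every plan of length $N=n_1+\dots+n_j$ has $Ey^2\ge c_1\cdots c_j$. Moreover, for every plant there are $x_0$ and $c>0$ such that, for all policies and all $j$,
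\begin{equation}\label{block}
E\|x_{N+d}\|^2\ge c\,a^{2N}c_1\cdots c_j .
\end{equation}
\end{lemma}

\emph{Proof:} Condition on the $\gamma_k$ of the first $j-1$ blocks. This fixes the residual $\tilde y$ of those blocks and leaves the law of block $j$ unchanged. If $\tilde y\ne0$, the remaining $v_k/\tilde y$ form a plan of length $n_j$. Hence $Ey^2\ge c_jE\tilde y^2$, and the first claim follows by induction.

Choose a unit vector $\zeta$ with $\zeta^*A_h=\nu\zeta^*$ and $|\nu|=a$, and choose $x_0$ with $\zeta^*x_0\ne0$. By (\ref{sys}),
\[
\zeta^*x_{N+d}=\nu^{N+d}\zeta^*x_0+\sum_{k<N}\gamma_k\nu^{N-1-k}\zeta^*B_hu_k .
\]
So the real part of $\zeta^*x_{N+d}/(\nu^{N+d}\zeta^*x_0)$ is a residual. This gives (\ref{block}) with $c=a^{2d}|\zeta^*x_0|^2$. \hfill $\blacksquare$

By the minimax theorem, there is a law $\mu_n$ on $\{0,1\}^n$ under which every plan has $Ey^2\ge J_n$. Lemma \ref{lem1} therefore gives $J_{n+l}\ge J_nJ_l$. Conversely, run an optimal plan of length $n$, wait $d$ slots, and run an optimal plan of length $l$ multiplied by the first residual. This gives $J_{n+d+l}\le J_nJ_l$. By Fekete's lemma the limit
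\[
a^*=a^*(p,d)=\lim_{n\to\infty}J_n^{-1/(2n)}
\]
exists, and iterating the two inequalities yields
\begin{equation}\label{sandwich}
J_n^{-1/(2n+2d)}\le a^*\le J_n^{-1/(2n)},\qquad n\ge1 .
\end{equation}
Thus $a^*\in(1,\infty)$ can be computed to any accuracy. The following assumption covers the scalar and decoupled plants of \cite{sdn}.

{\em H1) $B_h$ has full row rank.}

\begin{theorem}\label{thm1}
Under assumption H1), the following are equivalent.

1) For every additional path, some policy, which may depend on the law of the path, stabilizes system (\ref{sys}).

2) System (\ref{sys}) is robustly stabilizable.

3) $a<a^*$.

Statement 1) implies 3) without assumption H1).
\end{theorem}

\emph{Proof:} Clearly 2) implies 1). Suppose $a\ge a^*$, and take independent blocks with laws $\mu_1,\mu_2,\dots$. For $N=j(j+1)/2$, (\ref{block}) and (\ref{sandwich}) give $E\|x_{N+d}\|^2\ge c\,(a^*)^{-2dj}$. This excludes exponential decay in $N$, so 1) implies 3).

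Suppose $a<a^*$. By Gelfand's formula, $\|A_h^{n+d}\|^2J_n<1$ for some $n$. Let $v$ be an optimal plan and $B_h^+$ a right inverse of $B_h$. Send $u_k=-v_kB_h^+A_h^{k+d+1}x_0$ for $k<n$, and $u_k=0$ for $n\le k<n+d$. Then $x_{n+d}=yA_h^{n+d}x_0$, and no nonzero signal is in flight. Repeat with period $n+d$. Given $\{\alpha_k\}$, each period multiplies the second moment by at most $\|A_h^{n+d}\|^2J_n$. Within a period the state grows by at most a fixed factor. Hence 2) holds. \hfill $\blacksquare$

This policy needs no acknowledgments. After a small perturbation all $v_k$ are nonzero, and the $\gamma_k$ can be read from the state whenever the period starts from a nonzero state.

To compare $a^*$ with $a_0$, we need an explicit solution of the problem without the additional path. It is a convenient form of the scalar case of the Riccati theory in \cite{zhang2015,tan2015}. Put $\eta_k=s-\gamma_k/p$, which equals $-1$ for a delivery and $s$ for a dropout. Let $\xi_k=Z_k=1$ for $k\le0$, and
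\begin{equation}\label{xi}
\xi_{k+1}=\xi_k+\eta_k\xi_{k-d},\qquad Z_{k+1}=Z_k+sZ_{k-d}.
\end{equation}
By (\ref{a0}) and induction, $a_0^{2n}\le Z_n\le a_0^{2n+2d}$.

\begin{lemma}\label{lem2}
Every residual $y$ of length $n$ satisfies $E_0[\xi_ny]=1$ and $E_0y^2\ge1/Z_n$. The function $\xi_n/Z_n$ is a residual, and it is the only one attaining this bound.
\end{lemma}

\emph{Proof:} Under $E_0$ the $\eta_k$ are independent with mean $0$ and variance $s$. So $\xi_k$ is a martingale with mean $1$ and second moment $Z_k$. For $k<n$,
\[
E_0[\xi_n\gamma_kv_k]=E_0[\xi_{k+1}\gamma_kv_k]=qE_0[(\xi_k-\xi_{k-d})v_k]=0 .
\]
Hence $E_0[\xi_ny]=1$. The bound and its equality case follow from the Cauchy--Schwarz inequality. Finally,
\[
\xi_{k+1}-Z_{k+1}=(\xi_k-Z_k)+s(\xi_{k-d}-Z_{k-d})-\gamma_k\xi_{k-d}/p ,
\]
and $\xi_{k-d}$ depends only on $\gamma_0,\dots,\gamma_{k-d-1}$. By induction, $\xi_n/Z_n$ is a residual. \hfill $\blacksquare$

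In particular $J_n\ge1/Z_n$, so $a^*\le a_0$. The proof of Theorem \ref{thm1}, restricted to the zero word, also shows that $a<a_0$ is the criterion under H1) when there is no additional path.

Define $a_1=\epsilon^{-1/(d+1)}$, and let $a_2>1$ be the value of $a$ at which equality holds in
\begin{equation}\label{suff}
\frac p2(1+a^d)+a^d\sqrt{pq(a^2-1)}<1 .
\end{equation}

\begin{theorem}\label{thm2}
1) Let $\alpha_k$ be constant on consecutive blocks of $d+1$ slots, the block values being independent and equal to $1$ with probability $q/(1+q)$. For every plant there are $x_0$ and $c>0$ such that every policy gives
\begin{equation}\label{growth}
E\|x_{j(d+1)+d}\|^2\ge c\,(a/a_1)^{2j(d+1)},\qquad j\ge1 .
\end{equation}

2) For a scalar plant with $B\ne0$ and $1<a<a_2$, one linear time-invariant policy stabilizes (\ref{sys}) for every additional path.

3) We have $a_2\le a^*\le\min\{a_0,a_1\}$, and, uniformly in $p\in(0,1)$,
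\begin{equation}\label{unif}
\lim_{d\to\infty}\frac{\ln a^*}{\min\{\ln a_0,\ln a_1\}}=1 .
\end{equation}
\end{theorem}

\emph{Proof:} 1) A plan of length $d+1$ consists of constants. Let $t$ be their sum. Jensen's inequality, applied given the block value, yields
\[
Ey^2\ge\frac{q(1-t)^2+(1-qt)^2}{1+q}\ge1-\frac{4q}{(1+q)^2}=\epsilon^2 .
\]
Now apply Lemma \ref{lem1}.

2) Put $g=1-p/2$ and use the predictor
\begin{equation}\label{pred}
z_k=A_h^dx_k+g\sum_{i=1}^dA_h^{i-1}B_hu_{k-i}.
\end{equation}
With $\Delta_k=1-\gamma_k/g$, it obeys
\begin{equation}\label{zdyn}
z_{k+1}=A_hz_k+gB_hu_k-\Delta_{k-d}\,gA_h^dB_hu_{k-d}.
\end{equation}
Condition on $\{\alpha_k\}$. Then $\Delta_{k-d}$ is independent of $z_0,\dots,z_k$. Its mean is $\pm\epsilon$ and its variance is at most $pq/g^2=2\epsilon(1-\epsilon)$. Let
\[
M=1-\epsilon a^d,\quad V=2\epsilon(1-\epsilon)a^{2d},\quad K=\frac{aM}{M^2+V}.
\]
Inequality (\ref{suff}) is equivalent to $\sqrt{(a^2-1)V}<M$. Also $0<K\le a$, because $M(1-M)\le(1-\epsilon)\epsilon a^d\le V$. Choose $u_k=-Kz_k/(gB_h)$. For $k\ge d$, (\ref{zdyn}) gives $Ez_{k+1}^2\le\kappa\max\{Ez_k^2,Ez_{k-d}^2\}$, where
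\[
\kappa=(a-K+K\epsilon a^d)^2+K^2V=\frac{a^2V}{M^2+V}<1 .
\]
So $z_k$ decays exponentially in mean square, uniformly in $\{\alpha_k\}$. By (\ref{pred}), so does $x_k$.

3) Part 2) and Theorem \ref{thm1} give $a_2\le a^*$. The proof of 1) gives $J_{d+1}\ge\epsilon^2$, so $a^*\le a_1$ by (\ref{sandwich}). For (\ref{unif}), see Appendix \ref{appA}. \hfill $\blacksquare$

\begin{remark}
Fix a scalar plant, $p$ and $\bar d$, and let $h\to0$. Then $a_0^d\to\infty$, so $(a^*)^d\to(2-p)/p$ by (\ref{unif}). The limiting robust threshold for $p$ is $2/(1+e^{A\bar d})$, although $p_{\max}\to1$. Fast sampling averages independent dropouts into a known gain $q$. A bursty path moves this gain between $q$ and $1$, and the change is seen only after the delay. The constant $\ln((2-p)/p)$ is the zero-error control capacity of Ranade and Sahai \cite{ranade} for a delay-free gain in $[q,1]$.
\end{remark}

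\subsection{Safe Networks}

We call $(p,d)$ \emph{safe} if $a^*=a_0$. Equivalently, every plant satisfying H1) that is stabilizable over the $m$ paths remains so under every additional path. Let $b_d>1$ solve $b^d(b-1)=1$, and let $\rho_d$ be the largest modulus of a root of $z^{d+1}-z^d+1$. Define
\[
p_l=\max\Big\{\frac1d,\frac{b_d-1}{2b_d}\Big\},\qquad p_u=\frac1{\rho_d^{2d}(\rho_d^2-1)+1}.
\]

\begin{theorem}\label{thm3}
1) The pair $(p,d)$ is safe if and only if
\begin{equation}\label{crit}
\sup_{n\ge1}\ \max_{w\in\{0,1\}^n}a_0^{-2n}E_w\xi_n^2<\infty .
\end{equation}

2) $J_n=1/Z_n$ for every $n$ if and only if $p\le1/d$.

3) The pair $(p,d)$ is safe if $p\le p_l$ and is not safe if $p>p_u$. We have $p_u<1$ for every $d\ge2$, and
\[
p_l\sim p_u\sim\frac{\ln d}{2d},\qquad d\to\infty .
\]
\end{theorem}

\emph{Proof:} See Appendix \ref{appB}. \hfill $\blacksquare$

By part 1), only the plans of Lemma \ref{lem2} need to be tested: if extra deliveries spoil their decay rate, no other plans can restore it. By part 2), $p\le1/d$ is the exact condition for the optimal terminal error of a scalar plant to be unaffected, in the worst case, at every horizon. By part 3), the loss of stabilizability under H1) never occurs for $d=1$, and it occurs for some $p$ whenever $d\ge2$.

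\subsection{Sampling Period Bound}

We now specialize the delays on the original paths.

{\em H2) $F_i(x)=1-e^{-r_ix}$ with $r_i>0$, for $i=1,\dots,m$.}

Then $p=e^{-\bar rdh}$, where $\bar r=\sum_ir_i$. Call $h$ \emph{admissible} if (\ref{sys}) is robustly stabilizable for some $d$. Without the additional path, a scalar plant can be stabilized at every $\bar r>0$ by sampling fast enough \cite[Theorem 3]{sdn}.

\begin{theorem}\label{thm4}
Consider a scalar plant with $A>0$ and $B\ne0$, under assumption H2).

1) If $\bar r>2A$, every $h>0$ is admissible.

2) If $\bar r=2A$, then $h$ is admissible if and only if $h<\ln2/(2A)$.

3) If $A/2<\bar r<2A$, every sufficiently small $h$ is admissible, and no $h\ge\ln2/(2A)$ is.

4) If $\bar r\le A/2$, no $h$ is admissible. In fact, a single additional path gives $\sup_kEx_k^2=\infty$ for all $h$, all $d$, all policies and all $x_0\ne0$.
\end{theorem}

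\emph{Proof:} With $t=dh$, condition (\ref{suff}) holds whenever
\[
e^{-(\bar r-A/2)t}\cosh\frac{At}2+e^{(A-\bar r/2)t}\sqrt{e^{2Ah}-1}<1 .
\]
As $d\to\infty$, the left side tends to $0$ in case 1) and to $\sqrt{e^{2Ah}-1}$ in case 2). In case 3), the first term is below $1$ at some small $t_0>0$. Take $d=\lceil t_0/h\rceil$ and let $h\to0$. This proves the positive statements.

If $\bar r\le2A$, then $a<a_0$ requires $e^{2At}(e^{2Ah}-1)<e^{2At}-1$, and hence $h<\ln2/(2A)$. If $\bar r\le A/2$, then
\[
a_1^{d+1}=2e^{\bar rt}-1\le2e^{At/2}-1\le e^{At}<a^{d+1},
\]
so the bound (\ref{growth}) diverges. To get a single path, draw an integer $l\ge1$ with probability $2^{-l}$ and use the process of Theorem \ref{thm2}, part 1), with $d=l$ and block probability $\chi$. Here $\chi$ is drawn independently from a law giving positive mass to every rational in $(0,1)$. Each copy is delivered either immediately or never. The one-block bound $\min_\tau[\chi(1-\tau)^2+(1-\chi)(1-q\tau)^2]$ is continuous in $\chi$ and equals $\epsilon^2>a^{-2(d+1)}$ at $\chi=q/(1+q)$. So for each $h$ and $d$, Lemma \ref{lem1} gives divergence conditionally on an event of positive probability. \hfill $\blacksquare$

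For a general plant, let $\sigma$ be the largest real part of an eigenvalue of $A$. Let $\Sigma$ be the sum of the positive real parts, counted with multiplicity.

\begin{theorem}\label{thm5}
Let $(A,B)$ be stabilizable with $\sigma>0$, and assume H2). If $\bar r\le\sigma/2$, no $h$ is admissible. Every sufficiently small $h$ is admissible if
\begin{equation}\label{vec}
\bar r>\min\{\sigma,\Sigma/2\},
\end{equation}
or if $B$ has full row rank and $\bar r>\sigma/2$.
\end{theorem}

\emph{Proof:} See Appendix \ref{appC}. \hfill $\blacksquare$

\begin{remark}
The critical service rate is thus exactly $\sigma/2$ when $B$ has full row rank or when $\Sigma=\sigma$. In the remaining cases we show only that it lies between $\sigma/2$ and $\min\{\sigma,\Sigma/2\}$.
\end{remark}

\section{Numerical Example}

Take the plant of \cite{sdn}, with $A=0.25$, $B=1$ and $m=2$. Let $r_1=r_2=0.06$, $h=0.1$ and $d=20$. Then $p=0.7866$ and $p_{\max}=0.8777$, so the system is stabilizable over two paths.

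Add the path of Theorem \ref{thm2}, which is available during each block of $21$ slots with probability $0.176$. The dropout rate falls to $0.6483$. Yet $(a/a_1)^{42}=1.201$, and (\ref{growth}) shows that every policy has $Ex_{21j+20}^2\ge1.2^jx_0^2$. Since $\bar r<A/2$, no other choice of $h$ and $d$ makes the system robustly stabilizable.

By contrast, the stabilized example in \cite{sdn} has $d=2$ and $p=0.1353$, which is safe. Table \ref{tab} lists the bounds of Theorem \ref{thm3} for short delays.

\begin{table}[h]
\centering
\caption{Bounds on the Safe Dropout Rates}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $1$ & $2$ & $3$ & $4$\\ \hline
$p_l$ & $1$ & $0.500$ & $0.333$ & $0.250$\\ \hline
$p_u$ & $1$ & $0.637$ & $0.475$ & $0.382$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Under a fixed application time, delivering more control packets can make mean square stabilization impossible. For plants whose sampled input matrix has full row rank, we found the exact robust condition and characterized when it equals the classical one. For scalar plants with exponential delays, robustness can be achieved exactly when the total service rate exceeds $A/2$.

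Two questions remain. For $p_l<p\le p_u$, safety is characterized by (\ref{crit}) but not in closed form. For plants with several unstable modes and few inputs, the critical service rate is known only within a factor of two.

\appendices

\section{Proof of the Limit in Theorem \ref{thm2}}\label{appA}

\textbf{Proof.} Let $\bar a=\min\{a_0,a_1\}$, $D=d+1$ and $L=\ln(1/\epsilon)$. Fix $\delta\in(0,1)$ and put $a=\bar a^{1-\delta}$. It suffices to prove (\ref{suff}) for all $p$ once $d$ is large. That inequality reads
\[
\epsilon a^d+\sqrt U<1,\qquad U=2\epsilon(1-\epsilon)a^{2D}(1-a^{-2}).
\]
Since $a^D\le e^{(1-\delta)L}$, we have $\epsilon a^d\le e^{-\delta L}$.

From $\bar a\le a_0$ and $s=(1-\epsilon)/(2\epsilon)$ we get
\[
U\le2\epsilon(1-\epsilon)s\,\bar a^{-2D\delta}\le\bar a^{-2D\delta}.
\]
Also $a_0^{2D}\ge1+s=(1+\epsilon)/(2\epsilon)\ge\epsilon^{-1/2}$ and $a_1^{2D}=\epsilon^{-2}$. Hence $U\le e^{-\delta L/2}$. This settles all $L\ge L_0$, where $L_0$ depends only on $\delta$.

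For $L\le L_0$, use $1-\epsilon\le L$ and $1-a^{-2}\le2L/D$ to get $\sqrt U\le2Le^{L_0/2}/\sqrt D$. On the other hand, $1-e^{-\delta L}\ge\delta Le^{-L_0}$. The inequality follows once $\sqrt D>2e^{3L_0/2}/\delta$. \hfill $\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{appB}

\textbf{Proof.} Write $\lambda=a_0^2$ and $D=d+1$.

1) \emph{Sufficiency}. Under (\ref{crit}), the residual $\xi_n/Z_n$ gives $J_n\le C\lambda^{-n}$. Hence $a^*\ge a_0$.

\emph{Necessity}. Allow arbitrary initial data in the recursion for $\xi$, and write $X_n=(\xi_n,\dots,\xi_{n-d})'=\Psi_nX_0$. For a word $w$ of length $n$, define an order-preserving linear map on $\mathbb S^{D}$ by
\[
\mathcal T_w(S)=\lambda^{-n}E_w[\Psi_nS\Psi_n'].
\]
Let $\mathcal T$ be the map of the one-letter word $0$.

For deterministic $X_0$, the moments $m_k=E_0\xi_k^2$ satisfy $m_{k+1}=m_k+sm_{k-d}$, and $E_0\xi_i\xi_j=m_{\min\{i,j\}}$ for $i,j\ge0$. The companion matrix of this recursion is primitive, with Perron root $\lambda$. Hence $\lambda^{-k}m_k\to\sum_{i=0}^d\ell_i\xi_{-i}^2$ with all $\ell_i>0$. By linearity,
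\begin{equation}\label{proj}
\mathcal T^N(S)\to\ell(S)R,\qquad \ell(S)=\sum_{i=0}^d\ell_iS_{ii},
\end{equation}
where $R_{ij}=\lambda^{-\max\{i,j\}}$ for $0\le i,j\le d$. The matrix $R$ is the covariance of Brownian motion at distinct positive times, so $R>0$. From (\ref{proj}) we also get $\mathcal T(R)=R$ and $\ell(R)=1$.

Now return to $X_0=\mathbf 1$. Since $\mathbf 1\mathbf 1'\le CR$ for some $C$,
\[
\ell_0\lambda^{-n}E_w\xi_n^2\le C\ell(\mathcal T_w(R)).
\]
If (\ref{crit}) fails, some word $w$, of length $n$, therefore has $\ell(\mathcal T_w(R))>1$. The density of $(\gamma_0,\dots,\gamma_{n-1})$ under $w$, relative to the zero word, is $L_w=\prod_{k:w_k=1}(\gamma_k/q)$. For $0\le\chi<1$ put
\[
\mathcal S_\chi(S)=\lambda^{-n}E_0\Big[\frac{\Psi_nS\Psi_n'}{1+\chi(L_w-1)}\Big].
\]
At $\chi=0$, the function $\ell(\mathcal S_\chi(R))$ has value $1$ and derivative $1-\ell(\mathcal T_w(R))<0$. Fix $\chi>0$ at which it is below $1$. By (\ref{proj}), $\mathcal T^N\mathcal S_\chi$ converges to a rank-one map with spectral radius $\ell(\mathcal S_\chi(R))$. So we can fix $N$ and $\kappa$ with $\rho(\mathcal T^N\mathcal S_\chi)<\kappa<1$.

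Let the additional path have independent blocks of length $n+N$. With probability $\chi$ a block is $w$ followed by $N$ zeros, and otherwise it is all zeros. Put $t=j(n+N)$, and let $\Lambda$ be the density of $(\gamma_0,\dots,\gamma_{t-1})$ relative to the zero word. It has one factor $1+\chi(L_w-1)$ for each block. Thus $\lambda^{-t}E_0[\xi_t^2/\Lambda]$ is the top left entry of $(\mathcal T^N\mathcal S_\chi)^j(\mathbf 1\mathbf 1')$, which is at most $C_1\kappa^j$. By Lemma \ref{lem2}, every residual of length $t$ satisfies
\[
1=(E_0[\xi_ty])^2\le E_0[\xi_t^2/\Lambda]\,E_0[\Lambda y^2].
\]
The last factor is an average of $E_{\tilde w}y^2$ over words $\tilde w$. Hence $J_t\ge\lambda^{-t}\kappa^{-j}/C_1$, and $a^*<a_0$.

2) Call a set of integers \emph{sparse} if its elements are more than $d$ apart. For a finite set $H$, let
\[
I_H(t)=\sum_{S\subset H,\ S\text{ sparse}}t^{|S|}.
\]
This is the independence polynomial of the graph joining slots at distance at most $d$. By (\ref{xi}), $\xi_n$ is the sum of $\prod_{k\in S}\eta_k$ over sparse $S\subset\{0,\dots,n-1\}$. The number $Z_n$ is the same sum with every $\eta_k$ replaced by $s$.

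Fix $w$ and let $W=\{k:w_k=1\}$. Then $\eta_k=-1$ on $W$, and the other $\eta_k$ are independent with mean $0$ and variance $s$. For sparse $S\subset\{0,\dots,n-1\}\setminus W$, let $W(S)$ consist of the elements of $W$ at distance more than $d$ from $S$. Summing over such $S$ and using orthogonality,
\[
E_w\xi_n^2=\sum_Ss^{|S|}I_{W(S)}(-1)^2,\quad Z_n=\sum_Ss^{|S|}I_{W(S)}(s).
\]

Suppose $p\le1/d$, that is, $1+s\ge d$. We show by induction on $|H|$ that $I_H(-1)^2\le I_H(s)$. This is clear for the empty set. Otherwise let $k=\min H$, $Q=H\cap(k,k+d]$ and $H_j=H\cap(j+d,\infty)$. A sparse set meets $\{k\}\cup Q$ at most once. This gives the standard expansion at a simplicial vertex,
\[
I_H(t)=(1+t)I_{H_k}(t)+t\sum_{j\in Q}I_{H_j}(t).
\]
Since $|Q|\le d$ and $H_j\subset H_k$, we have $(1+s)I_{H_k}(s)\ge\sum_{j\in Q}I_{H_j}(s)$. By the Cauchy--Schwarz inequality and induction,
\[
I_H(-1)^2\le d\sum_{j\in Q}I_{H_j}(s)\le(1+s)\sum_{j\in Q}I_{H_j}(s)\le I_H(s).
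\]
So $E_w\xi_n^2\le Z_n$ for all $w$, and $J_n=1/Z_n$.

Suppose $p>1/d$ and take $n=D$. By Lemma \ref{lem2}, only $\xi_D/Z_D$ could achieve $J_D=1/Z_D$. The all-ones word gives $\xi_D^2=d^2>1+Ds=Z_D$. Hence $J_D>1/Z_D$.

3) \emph{Safety}. The case $p\le1/d$ follows from 2). The condition $p\le(b_d-1)/(2b_d)$ is equivalent to $a_0\ge b_d$. With $\theta=1/a_0$, it reads
\begin{equation}\label{theta}
\sum_{i\ge D}\theta^i\le1 .
\end{equation}
Fix $w$ of length $n$, with $W$ as above. Reverse time by setting $\omega_i=w_{n-1-i}$ for $0\le i<n$, and $\omega_i=0$ otherwise. Let $G_i=I_H(-1)$ for $H=\{j\le i-D:\omega_j=1\}$. Then $G_i=I_W(-1)$ for $i\ge n+d$. We claim that
\begin{equation}\label{key}
(1-\theta^2)\sum_{i\ge0}(1-\omega_i)\theta^{2i}G_i^2\le1 .
\end{equation}

Grouping sparse sets by their largest element gives $G_i=1-\sum_{j\le i-D}\omega_jG_j$. Put $\phi_i=\theta^iG_i$ and $\psi_i=\omega_i\phi_i$. Then
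\[
\phi_i=\theta^i-f_i,\qquad f_i=\sum_{j\le i-D}\theta^{i-j}\psi_j .
\]
By (\ref{theta}) and Young's convolution inequality, $\sum f_i^2\le\sum\psi_i^2$. Therefore, summing over $i\ge0$,
\[
\sum_i(1-\omega_i)\phi_i^2=\sum_i(\phi_i^2-\psi_i^2)\le\frac1{1-\theta^2}-2\sum_i\theta^if_i .
\]
Here $\sum_i\theta^if_i=\Theta/s$, where
\[
\Theta=\sum_j\omega_j\theta^{2j}G_j=\sum_{S}(-1)^{|S|-1}\theta^{2\max S},
\]
and $S$ runs over the nonempty sparse subsets of $\{j:\omega_j=1\}$. Grouping these by their smallest element gives
\[
\Theta=\sum_j\omega_j\theta^{2j}t_j,\qquad t_j=1-\sum_{i\ge j+D}\omega_i\theta^{2(i-j)}t_i .
\]
By (\ref{theta}) and downward induction, $0\le t_j\le1$. So $\Theta\ge0$, which proves (\ref{key}).

Next group the terms of $\xi_n$ by their last slot $n-1-i$ outside $W$, if there is one. The groups are orthogonal, so
\[
E_w\xi_n^2=I_W(-1)^2+s\sum_{i=0}^{n-1}(1-\omega_i)G_i^2\,E_w\xi_{n-1-i-d}^2 .
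\]
Assume inductively that $E_w\xi_k^2\le\lambda^{k+d}$ for $-d\le k<n$ and all words. This is true for $k\le0$. Since $s=\lambda^D(1-\theta^2)$, the second term is at most $\lambda^{n+d}$ times the part $i<n$ of the left side of (\ref{key}). The first term equals $\lambda^{n+d}$ times the part $i\ge n+d$. Hence $E_w\xi_n^2\le\lambda^{n+d}$, and (\ref{crit}) holds.

\emph{Failure of safety}. When all packets are delivered, $\sum_{k\ge0}\xi_{k-d}t^k=1/(1-t+t^{D})$. Thus $\limsup|\xi_k|^{1/k}=\rho_d$. So (\ref{crit}) fails if $a_0<\rho_d$, that is, if $p>p_u$.

\emph{Asymptotics}. Let $d\ge2$. For $0<\varphi<\pi/D$, put $z=e^{\mathrm i\varphi}\sin(d\varphi)/\sin(D\varphi)$. Then $z-1=-e^{-\mathrm id\varphi}\sin\varphi/\sin(D\varphi)$. So $z^d(z-1)$ is real, and it runs from $-d^d/D^D>-1$ to $-\infty$. Choose $\varphi$ with $z^d(z-1)=-1$. If $|z|\le1$, then $\varphi<\pi/3$ would give $|z-1|<1$, which is impossible. Hence $\rho_d\ge|z|>1$ and $p_u<1$.

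Put $x=d(|z|-1)$. Then $x\le d|z-1|\le x+\pi$, so
\[
(1+x/d)^dx\le d\le(1+x/d)^d(x+\pi).
\]
This forces $x\sim\ln d$. The same inequalities hold for $x=d(b_d-1)$. Consequently,
\[
\frac{b_d-1}{2b_d}\sim\frac{\ln d}{2d},\qquad |z|^{2d}(|z|^2-1)=\frac{|z|^2-1}{|z-1|^2}\sim\frac{2d}{\ln d}.
\]
The first relation bounds $p_l$ from below, and the second bounds $p_u$ from above. Finally $p_l\le p_u$, since no pair is both safe and unsafe. \hfill $\blacksquare$

\section{Proof of Theorem \ref{thm5}}\label{appC}

\textbf{Proof.} We have $a=e^{\sigma h}$. If $\bar r\le\sigma/2$, then $a>a_1$ as in Theorem \ref{thm4}, and (\ref{growth}) applies. If $B$ has full row rank, so does $B_h$ for small $h$, and Theorems \ref{thm1} and \ref{thm4} apply.

Now assume (\ref{vec}). We use a Riccati design of the small-gain type familiar from quadratic stabilization \cite{kpz}. The input constructed below decays exponentially in mean square, so the Hurwitz part of the plant can be omitted. Thus $(A,B)$ is controllable, all eigenvalues have nonnegative real part, and $\operatorname{tr}A=\Sigma$.

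For $\delta>0$ put $F=A+\delta I$. The equation $FY+YF'=BB'$ has a solution $Y>0$, and we choose coordinates in which $Y=I$. Then $F+F'\ge0$, so $\|F+F'\|\le2\operatorname{tr}F$. It follows that $\|e^{A\tau}\|\le e^{(\Sigma+n_x\delta)\tau}$ for $\tau\ge0$.

Let $\epsilon_\tau=1/(2e^{\bar r\tau}-1)$. We can arrange $\epsilon_\tau\|e^{A\tau}\|<1$: take $\delta$ and $\tau>0$ small if $\bar r>\Sigma/2$, or take $\tau$ large if $\bar r>\sigma$. Fix $\hat\epsilon>\epsilon_\tau$ with $\hat\epsilon\|e^{A\tau}\|<1$, and set
\[
G=e^{A\tau}B,\qquad P=(I-\hat\epsilon^2e^{A\tau}e^{A'\tau})^{-1}>0 .
\]
Then $FP^{-1}+P^{-1}F'=BB'-\hat\epsilon^2GG'$, that is,
\begin{equation}\label{ric}
PA+A'P=-2\delta P+PBB'P-\hat\epsilon^2PGG'P .
\end{equation}

Take $d=\lceil\tau/h\rceil$, so that $\epsilon\le\epsilon_\tau$. Use the predictor (\ref{pred}) and set $gu_k=\tilde u_k=-B'Pz_k$, with $\tilde u_k=0$ for $k<0$. As $h\to0$, the matrices $A_h$, $B_h$ and $A_h^dB_h$ equal $I+hA$, $hB$ and $hG$ up to $O(h^2)$.

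Let $V_k=z_k'Pz_k$, and let $E_k$ denote expectation given $\{\alpha_j\}$ and $\gamma_0,\dots,\gamma_{k-d-1}$. We have $|\Delta_{k-d}|\le1$ and $|E_k\Delta_{k-d}|\le\epsilon_\tau$. So (\ref{zdyn}) and (\ref{ric}) give
\begin{align*}
\frac{E_kV_{k+1}-V_k}h\le{}&-2\delta V_k-\|\tilde u_k\|^2-\hat\epsilon^2\|G'Pz_k\|^2\\
&+2\epsilon_\tau\|G'Pz_k\|\,\|\tilde u_{k-d}\|\\
&+O(h)\big(V_k+\|\tilde u_{k-d}\|^2\big).
\end{align*}
Fix $\kappa$ with $(\epsilon_\tau/\hat\epsilon)^2<\kappa<1$. Completing the square gives, for all small $h$,
\[
EV_{k+1}\le(1-\delta h)EV_k-hE\|\tilde u_k\|^2+\kappa hE\|\tilde u_{k-d}\|^2 .
\]
Choose $c>1$ with $c(1-\delta h)\le1$ and $\kappa c^d\le1$. Multiplying by $c^{k+1}$ and summing over $k$ yields $c^kEV_k\le V_0$, for every additional path. By (\ref{pred}), $x_k$ also decays exponentially in mean square. \hfill $\blacksquare$

\begin{thebibliography}{99}

\bibitem{sdn} C. Tan, W. S. Wong, and H. Zhang, ``Integrated stabilization policy over a software defined network,'' arXiv:1812.00165, 2018.

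\bibitem{elia} N. Elia, ``Remote stabilization over fading channels,'' \emph{Syst. Control Lett.}, vol. 54, pp. 237--249, 2005.

\bibitem{schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, pp. 163--187, 2007.

\bibitem{zhang2015} H. Zhang, L. Li, J. Xu, and M. Fu, ``Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 2599--2613, 2015.

\bibitem{tan2015} C. Tan, L. Li, and H. Zhang, ``Stabilization of networked control systems with both network-induced delay and packet dropout,'' \emph{Automatica}, vol. 59, pp. 194--199, 2015.

\bibitem{tan2017} C. Tan and H. Zhang, ``Necessary and sufficient stabilizing conditions for networked control systems with simultaneous transmission delay and packet dropout,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 4011--4016, 2017.

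\bibitem{mesquita} A. R. Mesquita, J. P. Hespanha, and G. N. Nair, ``Redundant data transmission in control/estimation over lossy networks,'' \emph{Automatica}, vol. 48, pp. 1612--1620, 2012.

\bibitem{girolamo} G. D. Di Girolamo, A. D'Innocenzo, and M. D. Di Benedetto, ``Co-design of controller and routing redundancy over a wireless network,'' arXiv:1508.05217, 2015.

\bibitem{learning} Z. Zhang, L. Xu, Y. Mo, and X. Wang, ``Learning control for LQR with unknown packet loss rate using finite channel samples,'' arXiv:2501.02899, 2025.

\bibitem{su} J. Li, J. Lu, and W. Su, ``Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback,'' arXiv:2402.04074, 2024.

\bibitem{braess} D. Braess, ``\"Uber ein Paradoxon aus der Verkehrsplanung,'' \emph{Unternehmensforschung}, vol. 12, pp. 258--268, 1968.

\bibitem{moitra} A. Moitra, W. Perry, and A. S. Wein, ``How robust are reconstruction thresholds for community detection?'' in \emph{Proc. 48th ACM Symp. Theory of Computing}, 2016.

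\bibitem{ranade} G. Ranade and A. Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.

\bibitem{kpz} P. P. Khargonekar, I. R. Petersen, and K. Zhou, ``Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory,'' \emph{IEEE Trans. Autom. Control}, vol. 35, pp. 356--361, 1990.

\end{thebibliography}

\end{document}
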